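# CROSS-OVER AND OSCILLATIONS OF THE SPECTRAL FORM FACTOR FOR WIGNER MATRICES WITH A SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-integrated form factor $S(t)$ of an $N\times N$ random matrix grows along a ramp and saturates at the Heisenberg time. For the Gaussian unitary ensemble (GUE), Brézin and Hikami expressed it exactly through a Laguerre polynomial. Their identity displays two subdominant effects: an oscillation along the ramp and an Airy cross-over at its end. We extend the identity to the GUE with an arbitrary source. We then determine both effects for $H_0+W$. Here $W$ is a complex Hermitian Wigner matrix whose entries have finite moments and may be discrete, and $H_0$ is a bounded source with a bounded self-consistent resolvent. If the density of states has a single highest maximum, of order $2k$, the cross-over is universal and has width $N^{1/(2k+1)}$. After it, up to any fixed multiple of $N$, the plateau is exact to all orders in $1/N$. At non-critical times of order $N$ the oscillation, read from $S''(t)$, is not universal. We compute its amplitude and phase in terms of the fourth cumulant of the entries.

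## 1. Introduction

The spectral form factor is a standard test of level statistics in disordered and chaotic systems. Its ramp and plateau reflect the short distance correlations of the levels. Its small oscillating terms are expected to depend on the system [2].

For the GUE, Brézin and Hikami [1] showed that the form factor, integrated over the energy, is a double integral of a squared Laguerre function. At times of order $N$ their formula contains three terms of very different sizes. The ramp and the plateau are of order $N$, the cross-over between them is of order one, and the oscillation along the ramp is of order $1/N$. In the second derivative the oscillation is as large as the smooth part.

The identity was revisited by Okuyama [3] and by Forrester [4], who found an analogue for the Laguerre ensemble. Exact formulas are also known for unitary Brownian motion started at the identity [5] and for the Rosenzweig–Porter model [6]. For Wigner matrices, mesoscopic two-level correlations were obtained in [7]. Cipolloni, Erdős and Schröder [8] obtained the leading term of the form factor for $t\ll N^{5/11}$, the longest range that we know of in the literature. They also explain why sine-kernel universality does not determine the form factor at times of order $N$.

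In this article we work at times of order $N$ and compute the two subdominant terms, for non-Gaussian entries and in the presence of a source. We first extend the identity of [1] to a Gaussian matrix with any source (Theorem 1). The Laguerre function is replaced by the Fourier transform of a ratio of two characteristic polynomials.

We then turn to complex Hermitian Wigner matrices with finite moments, and to sources obeying the boundedness condition (3.3). When the density of states has a single highest maximum of finite order, we obtain the cross-over with an absolute error which tends to zero (Theorem 2). It does not depend on the law of the entries. A quadratic maximum gives the Airy function, and flatter maxima give its higher analogues.

When $t/2\pi N$ stays away from zero and from the critical values of the density, we also obtain the oscillation (Theorem 3). Its amplitude depends exponentially on the fourth cumulant. Factors of this kind are known for products of characteristic polynomials [9].

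Two technical steps are given in the appendices. From random matrix theory we use the Itzykson–Zuber formula, and the resolvent, rigidity and delocalization estimates of [10, 11], which are stated where they are needed.

## 2. Exact representation of the form factor

For a random Hermitian $N\times N$ matrix $H$ we put $X(t)=\mathrm{Tr}\,e^{-itH}$ and

$$Z(t)=\mathbb E X(t),\qquad K(t)=\mathbb E|X(t)|^2,\qquad S(t)=K(t)-|Z(t)|^2. \tag{2.1}$$

Thus $S$ is $N^2$ times the energy-integrated form factor of [1], with the $\delta$-function term included.

In this section $H=A+\sqrt s\,W_G$. Here $s>0$, $A$ is a fixed Hermitian matrix with eigenvalues $a_j$, and $W_G$ is a GUE matrix with entries of variance $1/N$. We write $Z_A,K_A,S_A$ for the quantities (2.1). For $t>0$ and $\xi>0$ let

$$\eta=\frac{st}{2N},\qquad B(x)=\prod_{j=1}^N\frac{x-a_j-i\eta}{x-a_j+i\eta},\qquad g(\xi)=\int_{-\infty}^{\infty}\frac{dx}{2\pi}\,(B(x)-1)e^{-i\xi x}. \tag{2.2}$$

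**Theorem 1.** *For every $N$, every Hermitian $A$ and all $s,t>0$,*

$$Z_A(t)=-\frac{g(t)}{2\eta},\qquad S_A(t)=N-\int_0^\infty u\,|g(t+u)|^2\,du. \tag{2.3}$$

*Proof.* We may write $g$ as an integral around the poles of $B$, on a contour in $\mathrm{Im}\,x\le-\eta/2$. Both sides of (2.3) are therefore continuous in $A$, and we may take the $a_j$ distinct.

We begin as in [1]. Let $\Delta$ be the Vandermonde determinant, and let the $\zeta_j$ be independent centered Gaussian variables of variance $s/N$. By the Itzykson–Zuber formula (see [12]), a symmetric function $F$ of the eigenvalues of $H$ has mean $\mathbb E[F(a+\zeta)\Delta(a+\zeta)]/\Delta(a)$. The polynomial $\mathbb E\Delta(a+\zeta)$ is antisymmetric and has the same top degree part as $\Delta(a)$, so the two are equal. Completing the square gives, for $k\in\mathbb R^N$,

$$\mathbb E\big[e^{-ik\cdot(a+\zeta)}\Delta(a+\zeta)\big]=e^{-ik\cdot a-s|k|^2/2N}\,\Delta(a-isk/N). \tag{2.4}$$

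Let $k$ have a single non-zero component $k_j=t$, and sum over $j$. We obtain

$$Z_A=\sum_j c_j,\qquad c_j=e^{-ita_j-\eta t}\prod_{l\ne j}\frac{a_j-a_l-2i\eta}{a_j-a_l}.$$

Next take $k_j=t$ and $k_l=-t$ with $j\neq l$, and put $d=a_j-a_l$. After division by $\Delta(a)$, (2.4) equals

$$c_j\bar c_l\,\frac{d(d-4i\eta)}{(d-2i\eta)^2}=c_j\bar c_l\Big(1+\frac{4\eta^2}{(d-2i\eta)^2}\Big).$$

The last bracket vanishes at $d=0$, so the terms $j=l$ may be included in the sum. The diagonal terms of $|X|^2$ contribute $N$. Hence

$$S_A=N+4\eta^2\sum_{j,l}\frac{c_j\bar c_l}{(a_j-a_l-2i\eta)^2}=N-4\eta^2\int_0^\infty u\,\Big|\sum_jc_je^{-iua_j-\eta u}\Big|^2du .$$

Finally, the residues of $B$ at $a_j-i\eta$ give $g(t+u)=-2\eta\sum_jc_je^{-iua_j-\eta u}$. ∎

For $A=0$ and $s=1$ one has $g(\xi)=2\eta e^{-\eta\xi}L_N'(2\eta\xi)$, where $L_N$ is the Laguerre polynomial. Then

$$S(t)=N-\int_{t^2/N}^\infty\Big(v-\frac{t^2}{N}\Big)e^{-v}L_N'(v)^2\,dv, \tag{2.5}$$

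and two derivatives with respect to $t^2$ give Eq. (4.6) of [1]. For a general source, the useful feature of (2.3) is that $|B|=1$ on the real axis.

## 3. Non-Gaussian matrices with a source

From now on $H=H_0+W$, with $H_0$ deterministic and Hermitian. The matrix $W$ is Hermitian, and its entries with $a\le b$ are independent. The variables $\sqrt N\,W_{ab}$ are copies of a fixed complex variable $w$ for $a<b$, and of a fixed real variable $w_d$ for $a=b$. We assume that all their moments are finite and that

$$\mathbb Ew=\mathbb Ew^2=\mathbb Ew_d=0,\qquad \mathbb E|w|^2=\mathbb Ew_d^2=1. \tag{3.1}$$

The fourth cumulant is $\kappa=\mathbb E|w|^4-2$. For example, $w$ may be uniform on $\{\pm1,\pm i\}$, with $\kappa=-1$.

Let $\langle\cdot\rangle=N^{-1}\mathrm{Tr}$. For $0\le r\le1$ and $\mathrm{Im}\,z>0$, Pastur's equation [13]

$$m_r(z)=\langle M_r(z)\rangle,\qquad M_r(z)=\big(H_0-z-r\,m_r(z)\big)^{-1} \tag{3.2}$$

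has a unique solution with $\mathrm{Im}\,m_r>0$. We write $m=m_1$, $M=M_1$ and $\omega(z)=z+m(z)$. The function $m$ extends continuously to the real axis [14], and $\rho=\mathrm{Im}\,m/\pi$ is the density of states. These objects depend on $N$ through $H_0$. We assume throughout that

$$\|H_0\|\le C_0,\qquad \|M(z)\|\le C_0\quad\text{for all }\mathrm{Im}\,z>0. \tag{3.3}$$

The imaginary part of (3.2) reads

$$1-r\langle M_rM_r^*\rangle=\frac{\mathrm{Im}\,z}{\mathrm{Im}\,z+r\,\mathrm{Im}\,m_r}. \tag{3.4}$$

Thus $|m_r|\le r^{-1/2}$ and $\rho\le1/\pi$. Also $\langle MM^*\rangle\le1$, with equality at real energies where $\rho>0$. It follows that $\|M\|\le1/d$ if every eigenvalue of $H_0$ has more than $4d^2N$ eigenvalues within distance $d$. So (3.3) covers $H_0=0$, equally spaced spectra in a fixed interval, and spectra with finitely many values of macroscopic multiplicity. The eigenvectors of $H_0$ are arbitrary.

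We fix $C_1\ge3$ and consider times $t=N\tau$ with $1/C_1\le\tau\le C_1$. Constants may depend on $C_0$, $C_1$, the laws of $w,w_d$ and the other fixed parameters, but not on $N$ or $t$. A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. An event has *overwhelming probability* if its complement has negligible probability.

The following statement, proved in Appendix A, makes Theorem 1 applicable to $H$.

**Reduction.** *Fix $0<\delta<1/4$ and $D>0$, and put $s=N^{-\delta}$, $\sigma=1-s$. For large $N$ there are a Wigner matrix $W'$ and a signed measure $\Pi$ on Hermitian matrices with the following properties.*

* *The entries of $\sqrt N\,W'$ obey (3.1), have uniformly bounded moments, and have fourth cumulant $\kappa'=\kappa+O(s)$.*
* *$\Pi$ has mass one and total variation at most two. It is carried by matrices $V$ with $O(1)$ non-zero entries, each of size $O(s^{1/8})$.*
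* *For $\Phi=\partial_t^nX$ and $\Phi=\partial_t^n|X|^2$, $n=0,1,2$, and for $W_G$ independent of $W'$,*

$$\mathbb E\Phi(H)=\int d\Pi(V)\,\mathbb E\Phi(A+\sqrt s\,W_G)+O(N^{-D}),\qquad A=H_0+V+\sqrt\sigma\,W'. \tag{3.5}$$

It is therefore enough to evaluate (2.3) for this random source $A$, uniformly in $V$. We write

$$B=e^{i\varphi},\qquad \Theta(x)=B(x)e^{-itx},\qquad m_A(z)=\langle(A-z)^{-1}\rangle .$$

Differentiation of (2.2) gives

$$\partial_x\varphi=2N\,\mathrm{Im}\,m_A(x+i\eta),\qquad \partial_t\varphi=s\,\mathrm{Re}\,m_A(x+i\eta),\qquad \eta=s\tau/2. \tag{3.6}$$

*The random part of the phase.* Put $\epsilon=1/(100k)$, where $k$ is the integer of Theorem 2; for Theorem 3 take $k=1$. Theorem 2.1 of [10] provides $\delta_0>0$, depending on $\epsilon$, with the following property. Uniformly in $r\in[0,1]$, the resolvent $G(z)$ of $H_0+\sqrt r\,W'$ satisfies with overwhelming probability

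$$|\langle G\rangle-m_r|\le N^{-1+\epsilon},\qquad \max_a|G_{aa}-(M_r)_{aa}|\le N^{-1/2+\epsilon} \tag{3.7}$$

for all $z$ with $\mathrm{Im}\,z\ge N^{-\delta_0}$ and $|z|\le N$. Also $\|W'\|\le3$ with overwhelming probability ([10], Corollary 2.3).

We choose $\delta=\min(\epsilon,\delta_0/2)$. We work on the event where these bounds hold for $r=\sigma$; its complement contributes negligibly to (3.5). Adding $V$ changes the resolvent by $O(1/\mathrm{Im}\,z)$ in trace norm, since $V$ has bounded rank. Hence $m_A-m_\sigma=O(N^{-1+\epsilon})$ for bounded $z$ with $\mathrm{Im}\,z\ge\eta/2$. By Cauchy's estimates, for bounded $x$ we have $m_A^{(j)}(x+i\eta)=O(s^{-j})$ and

$$\varphi'-t=Np+\psi',\qquad p(x)=2\,\mathrm{Im}\,m_\sigma(x+i\eta)-\tau,\qquad \psi^{(j)}=O(N^{j\epsilon})\quad(j\ge1). \tag{3.8}$$

*The deterministic part.* Differentiating (3.2), we find

$$\partial_zm_r=\frac{\langle M_r^2\rangle}{1-r\langle M_r^2\rangle},\qquad \partial_rm_r=m_r\,\partial_zm_r .$$

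The real part of the denominator is at least $1-r\langle M_rM_r^*\rangle+2r(\mathrm{Im}\,m_r)^2$. With (3.4) this gives, for $r\ge1/2$ and $\mathrm{Im}\,z\le1$,

$$|\partial_zm_r|+|\partial_rm_r|\le C\min\big\{(\mathrm{Im}\,z)^{-2/3},(\mathrm{Im}\,m_r)^{-2}\big\}.$$

The first of these bounds implies, for all real $x$,

$$p(x)=2\pi\rho(x)-\tau+O(s^{1/3}),\qquad m_\sigma''(x+i\eta)=O(s^{-5/3}). \tag{3.9}$$

Now let $E$ be an energy where $\rho(E)$ is bounded below. By the second bound, $\mathrm{Im}\,m_r(z)$ is bounded below for $(z,r)$ in a fixed neighbourhood of $(E,1)$. All derivatives of $m_r$ are bounded there, and so are those of $\rho$ and $p$ near $E$. By uniqueness in (3.2),

$$M_r\big(\omega(E)-r\,m(E)\big)=M(E),\qquad 0\le r<1. \tag{3.10}$$

For $r=\sigma$ the argument is $x(E)+is\pi\rho(E)$, where $x(E)=E+s\,\mathrm{Re}\,m(E)$. Its distance from $x(E)+i\eta$ is $s|\pi\rho(E)-\tau/2|$. The mean value theorem then gives

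$$p(x(E))=\big(2\pi\rho(E)-\tau\big)\big(1+O(s)\big). \tag{3.11}$$

*The cut-off.* Let $L=C_0+6$, so that $\|A\|\le L-2$. Let $\chi$ be smooth, equal to one on $[-L,L]$, and supported in $[-L-1,L+1]$. Define

$$I[f](u)=\int\frac{dx}{2\pi}\,f(x)\chi(x)\Theta(x)e^{-iux}.$$

The difference $g(t+u)-I[1](u)$ is the Fourier transform of $(1-\chi)B-1$ at $t+u$. By (3.6), for $j\ge1$ and $n\le2$,

$$\big|\partial_x^j\partial_t^n\big((1-\chi)B\big)\big|\le C_j(Ns)^j(1+|x|)^{-j-1}.$$

After $j\ge3$ integrations by parts, the difference and its first two $t$-derivatives are $O\big(s^j(1+u/N)^{-j}\big)$ for $u\ge 0$. Thus

$$Z_A=-\frac{I[1](0)}{s\tau},\qquad K_A=N-R_A+|Z_A|^2,\qquad R_A:=\int_0^\infty u\,|I[1](u)|^2du, \tag{3.12}$$

up to errors which are negligible together with their first two $t$-derivatives.

We shall use one more elementary rule. Suppose that $f$ has compact support and bounded derivatives, and that on its support $\Psi'\neq0$ and $|\Psi^{(j)}|\le C_j|\Psi'|$ for all $j\ge2$. Then $n$ integrations by parts give

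$$\Big|\int fe^{i\Psi}\Big|\le C_n\int_{\mathrm{supp}f}|\Psi'|^{-n}. \tag{3.13}$$

Apply this in the variable $x/s$. It shows that a smoothly cut region on which $|Np-u|\ge c(N+u)$ contributes $O((N+u)^{-D})$ to $I[1](u)$, for every $D$.

## 4. Universal cross-over at the Heisenberg time

Suppose that $\rho$ reaches its largest value $\rho_*$ at a single point $E_*$, and that this maximum has order $2k$. Precisely, for a fixed integer $k\ge1$, some $\gamma\in[1/C_1,C_1]$ and all real $E$,

$$|\rho_*-\rho(E)-\gamma(E-E_*)^{2k}|\le C_1|E-E_*|^{2k+1},\qquad \rho_*-\rho(E)\ge\frac{\min\{1,(E-E_*)^{2k}\}}{C_1}. \tag{4.1}$$

The Heisenberg time, the width of the cross-over and the scaling variable are

$$t_H=2\pi N\rho_*,\qquad \ell=(2\pi\gamma N)^{1/(2k+1)},\qquad y=\frac{t-t_H}{\ell}.$$

We introduce the functions

$$\mathrm{Ai}_k(y)=\int_{-\infty}^\infty\frac{dv}{2\pi}\exp\Big(iyv+\frac{iv^{2k+1}}{2k+1}\Big),\qquad F_k(y)=\int_y^\infty(Y-y)\,\mathrm{Ai}_k(Y)^2\,dY. \tag{4.2}$$

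The function $\mathrm{Ai}_k$ is real and bounded, and it decays faster than any power at $+\infty$. For $k=1$ it is the Airy function. For $k\ge2$ these functions appear in the multicritical edge statistics of free fermions [15].

**Theorem 2.** *Let $W$ be as in (3.1), and assume (3.3) and (4.1). There is $c>0$ such that, uniformly for $t_H-\ell N^c\le t\le C_1N$,*

$$S(t)=N-F_k\Big(\frac{t-t_H}{\ell}\Big)+O(N^{-c}). \tag{4.3}$$

*Moreover, for all fixed $c',D>0$, uniformly for $t_H+\ell N^{c'}\le t\le C_1N$,*

$$S(t)=N+O(N^{-D}). \tag{4.4}$$

*Both statements also hold for $K(t)$.*

*Proof.* Put $c=\delta/(2k+6)$ and $\Lambda=N^c$, so that $y\ge-\Lambda$. Let $x_*=x(E_*)$ and $u\ge0$. By (3.9) and (4.1), $p$ is negative and bounded away from zero outside any fixed neighbourhood of $x_*$. By the remark after (3.13), we may replace $\chi$ by a cut-off supported in $|x-x_*|\le\beta$, with $\beta$ small and fixed.

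We change variables to

$$x=x_*+v/\ell,\qquad Y=y+u/\ell,\qquad \Psi(v)=\varphi(x)-(t+u)x .$$

If $x=x(E)$, then $E-E_*=(v/\ell)(1+O(s))$. Our choice of exponents gives $N^\epsilon/\ell\le s$. Hence (3.8), (3.11) and (4.1) yield

$$-\Psi'(v)=Y+v^{2k}+O\Big(s\,(1+|y|+v^{2k})+\frac{|v|^{2k+1}}{\ell}\Big). \tag{4.5}$$

We choose $\beta$ so small that the last error term is at most $v^{2k}/4$.

We also need the higher derivatives. As a function of $v$, $Np/\ell$ is $O(|y|+v^{2k})$. Its derivatives of order at least $2k$ are bounded, because $N/\ell^{2k+1}=O(1)$. Interpolation on intervals of unit length bounds the intermediate derivatives. The $v$-derivatives of $\psi$ are bounded by (3.8). Therefore

$$\Psi^{(j)}(v)=O(1+|y|+v^{2k}),\qquad j\ge2 .$$

Note that $|y|\le\max(Y,\Lambda)$. If $Y\ge\Lambda$ or $|v|\ge\Lambda$, (4.5) shows that $|\Psi'|$ is comparable with $\Lambda+|Y|+v^{2k}$, so (3.13) applies. In particular, for every $n$,

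$$|I[1](u)|\le C_nY^{-n}\qquad(Y\ge\Lambda). \tag{4.6}$$

For $|Y|\le\Lambda$ the same rule lets us restrict the integral smoothly to $|v|\le2\Lambda$, with a negligible error. The integral defining $\mathrm{Ai}_k(Y)$ may be restricted in the same way. On this range, integration of (4.5) gives

$$\Psi(v)=\Psi(0)-Yv-\frac{v^{2k+1}}{2k+1}+O(s\Lambda^{2k+2}).$$

Consequently

$$\ell\,I[1](u)=e^{i\Psi(0)}\mathrm{Ai}_k(Y)+O(s\Lambda^{2k+3})\qquad(|Y|\le\Lambda). \tag{4.7}$$

We insert (4.6) and (4.7) in (3.12), and use $u\,du=\ell^2(Y-y)\,dY$. This gives

$$R_A=F_k(y)+O(s\Lambda^{2k+5})=F_k(y)+O(N^{-c}),\qquad |Z_A|\le\frac{C}{s\ell}\le Cs .$$

We average over $W'$ and integrate against $\Pi$. By (3.5), $K=N-F_k(y)+O(N^{-c})$ and $Z=O(s)$, which proves (4.3).

If $y\ge N^{c'}$, we use (4.6) with $\Lambda=N^{\min(c,c')}$. It then holds for all $u\ge0$, so $R_A$ and $Z_A$ are negligible. Since $D$ is arbitrary in (3.5), we obtain (4.4). ∎

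For $H_0=0$ we have $k=1$, $t_H=2N$ and $\ell=(N/4)^{1/3}$. The Airy cross-over found in [1] therefore holds for every Wigner matrix in the class (3.1), with the same position and width.

A flatter maximum occurs for a simple source. Let $N$ be even, and let $H_0$ have the eigenvalues $\pm a$ with equal multiplicities, $0\le a\le1/2$. Write $\omega(E)=\xi+i\pi\rho(E)$. The condition $\langle MM^*\rangle=1$ becomes

$$\pi^2\rho^2=\tfrac12\Big(1+\sqrt{1+16a^2\xi^2}\Big)-a^2-\xi^2=1-a^2-(1-4a^2)\xi^2-16a^4\xi^4+\cdots .$$

This is a decreasing function of $\xi^2$. The energy is an increasing function of $\xi$ [14], with slope $2(1-a^2)$ at the origin. For fixed $a<1/2$ we are in the Airy case. For $a=1/2$ we have $k=2$: the cross-over takes place at $t_H=\sqrt3\,N$, has a width of order $N^{1/5}$, and is described by $F_2$.

## 5. Non-universal oscillations of the ramp

We now take a time $t=N\tau$, $1/C_1\le\tau\le C_1$, which is non-critical in the sense that

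$$|\rho'(E)|\ge\frac1{C_1}\quad\text{whenever}\quad|2\pi\rho(E)-\tau|\le\frac{1}{2C_1}. \tag{5.1}$$

Let the $E_j$ be the solutions of $2\pi\rho(E)=\tau$. These are the energies whose local Heisenberg time equals $t$. Since $\rho''$ is bounded near them, they are separated by distances of order one, and their number is bounded. By (5.1), $2\pi\rho-\tau$ is bounded away from zero outside fixed neighbourhoods of these points.

We put $\omega_j=\omega(E_j)$. The differences $\omega_j-\omega_l$ are real, because $\mathrm{Im}\,\omega_j=\tau/2$. Define

$$d_{jl}=\frac1N\sum_aM_{aa}(E_j)M_{aa}(E_l),\qquad \tilde d_{jl}=\frac1N\sum_aM_{aa}(E_j)\overline{M_{aa}(E_l)},\qquad \Gamma_{jl}=\mathrm{Re}\,\big(\tilde d_{jl}^{\,2}-d_{jl}^2\big),$$

$$T_j=|\omega'(E_j)|\exp\Big(2\pi iN\int_{-\infty}^{E_j}\rho-itE_j+\frac{i\kappa}2\,\mathrm{Im}(d_{jj}^2)-\frac\kappa2\Gamma_{jj}\Big),\qquad Z_j=-\frac{e^{\frac{i\pi}4\mathrm{sgn}\,\rho'(E_j)}\;T_j}{2\pi\tau\sqrt{N|\rho'(E_j)|}} .$$

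For $j\ne l$ let

$$Q_{jl}=\Big(1+\frac{\tau^2}{(\omega_j-\omega_l)^2}\Big)e^{\kappa\Gamma_{jl}} .$$

**Theorem 3.** *Let $W$ be as in (3.1), and assume (3.3). There is $c>0$ such that, uniformly for $N/C_1\le t\le C_1N$ satisfying (5.1),*

$$S''(t)=-\sum_j\frac{1}{4\pi^2N|\rho'(E_j)|}-\sum_{j\ne l}(E_j-E_l)^2\,(Q_{jl}-1)\,Z_j\bar Z_l+O(N^{-1-c}). \tag{5.2}$$

*Moreover $Z(t)=\sum_jZ_j+O(N^{-1/2-c})$, and $K''(t)$ is given by (5.2) with $Q_{jl}$ in place of $Q_{jl}-1$.*

The first sum is the second derivative of the smooth ramp $\int\min\{t/2\pi,N\rho(E)\}\,dE$. The second sum oscillates in $t$ with the frequencies $E_j-E_l$.

*Proof.* By (3.9) and (3.11), the zeros of $p$ are the points $x_j=x(E_j)$, and $p'(x_j)=2\pi\rho'(E_j)(1+O(s))$. Outside fixed neighbourhoods of them, $|p|$ is bounded below.

Call a function *slow* if its derivatives of each order $n\ge0$ are $O(N^{n\epsilon})$ on the support of $\chi$. By (3.8), $\Theta$ is $\exp(iN\int p)$ times the slow function $e^{i\psi}$. For slow $f$, the region away from the $x_j$ contributes negligibly to $I[f](0)$, by (3.13) in the variable $N^\epsilon x$. Near the $x_j$ all derivatives of $p$ are bounded. The stationary phase formula ([16], Theorem 7.7.5) then has an error $O(N^{-3/2})$ times the $C^4$ norm of the amplitude. Therefore

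$$I[f](0)=\sum_j\alpha_j\Theta(x_j)f(x_j)+O(N^{-4/3}),\qquad \alpha_j=\frac{e^{\frac{i\pi}4\mathrm{sgn}\,\rho'(E_j)}}{\sqrt{2\pi N|p'(x_j)|}}. \tag{5.3}$$

The $x_j$ and $\alpha_j$ are deterministic.

We turn to the time derivatives. By (3.6), $\partial_t\Theta=-i\mathcal E\Theta$, where

$$\mathcal E(x)=x-s\,\mathrm{Re}\,m_A(x+i\eta),\qquad \dot{\mathcal E}:=\partial_t\mathcal E=\frac{s^2}{2N}\,\mathrm{Im}\,m_A'(x+i\eta).$$

The functions $\mathcal E$, $\mathcal E'$ and $N\dot{\mathcal E}$ are slow. By (3.10), $\mathcal E(x_j)=E_j+O(N^{-1+\epsilon})$. Thus (3.12) and (5.3) give, for $n\le2$,

$$\partial_t^nZ_A=-\frac1{s\tau}\sum_j(-iE_j)^n\alpha_j\Theta(x_j)+O(s^{-1}N^{-4/3}). \tag{5.4}$$

It follows that

$$\partial_t^2|Z_A|^2=-\frac{1}{s^2\tau^2}\sum_{j\ne l}(E_j-E_l)^2\alpha_j\bar\alpha_l\,\Theta(x_j)\overline{\Theta(x_l)}+O(s^{-2}N^{-11/6}). \tag{5.5}$$

For $R_A$ we use $\int_0^\infty ue^{-iu(x-x')}du=-(x-x'-i0)^{-2}$. Two derivatives in $t$ give

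$$\partial_t^2R_A=\iint\frac{dx\,dx'}{4\pi^2}\,\chi(x)\chi(x')\Theta(x)\overline{\Theta(x')}\left[\Big(\frac{\mathcal E(x)-\mathcal E(x')}{x-x'}\Big)^2+i\,\frac{\dot{\mathcal E}(x)-\dot{\mathcal E}(x')}{(x-x'-i0)^2}\right].$$

The first term of the bracket is slow in both variables and equals $1+O(s)$ at each point $(x_j,x_l)$. We apply (5.3) to it twice.

In the second term we write $\dot{\mathcal E}(x)-\dot{\mathcal E}(x')=(x-x')\dot{\mathcal E}'(x)+(x-x')^2J(x,x')$. The function $NsJ$ is slow, so (5.3) in one variable bounds its contribution by $O(s^{-1}N^{-3/2})$. The kernel $(x-x'-i0)^{-1}$ is bounded on $L^2$. The remaining contribution is thus at most $C\sup|\chi\dot{\mathcal E}'|$, which is $O(s^{1/3}/N)$ by (3.9) and the bound on $m_A-m_\sigma$. Altogether,

$$\partial_t^2R_A=\Big|\sum_j\alpha_j\Theta(x_j)\Big|^2+O(s^{1/3}/N). \tag{5.6}$$

It remains to average the phases $\Theta(x_j)$ over $W'$. In Appendix B we show that, uniformly in $V$ and for $j\ne l$,

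$$\mathbb E\,\Theta(x_j)=s\,T_j\big(1+O(s^{1/8})\big),\qquad \mathbb E\,\Theta(x_j)\overline{\Theta(x_l)}=s^2\,T_j\bar T_l\,Q_{jl}\big(1+O(s^{1/8})\big). \tag{5.7}$$

The off-diagonal terms of (5.6) therefore have mean $O(s^2/N)$. Its diagonal terms give the first sum in (5.2). In (5.4) and (5.5) the powers of $s$ cancel. Using (3.5) and (3.12), we obtain the stated formula for $K''$ with $c=\delta/8$, together with

$$Z^{(n)}(t)=\sum_j(-iE_j)^nZ_j+O(N^{-1/2-c}),\qquad n\le2 .$$

Subtracting $(|Z|^2)''$ from $K''$ gives (5.2). ∎

Let us write the result for $H_0=0$. Put $t=2N\sin\theta$, with $\theta$ in a compact subset of $(0,\pi/2)$. Then

$$E_{1,2}=\pm2\cos\theta,\qquad m(E_1)=-e^{-i\theta},\qquad m(E_2)=e^{i\theta},\qquad |\omega'(E_j)|=1/\tau .$$

Also $\omega_1-\omega_2=2\cos\theta$ and $\Gamma_{11}=\Gamma_{22}=-\Gamma_{12}=2\sin^22\theta$. Equation (5.2) becomes

$$\pi N\,S''(t)=-\tan\theta+\mathcal A_\kappa(\theta)\,\frac{\sin\big(4N\theta+2N\sin2\theta+\kappa\sin4\theta\big)}{\sin\theta\cos\theta}+O(N^{-c}), \tag{5.8}$$

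$$\mathcal A_\kappa(\theta)=\frac{e^{-4\kappa\sin^22\theta}-\cos^2\theta\;e^{-2\kappa\sin^22\theta}}{\sin^2\theta}. \tag{5.9}$$

For $\kappa=0$ we have $\mathcal A_0=1$, and (5.8) is the large $N$ form of the second derivative of (2.5). The dependence on $\kappa$ is strong. For entries of modulus one, at $\theta=\pi/4$, the oscillation is larger than in the GUE by the factor $2e^4-e^2\approx102$.

As $\theta\to\pi/2$, $\mathcal A_\kappa$ tends to one and the phase shift disappears, in agreement with Theorem 2. As $\theta\to0$, $\mathcal A_\kappa$ tends to $1-8\kappa$. For $\kappa>1/8$ the leading oscillation therefore vanishes at some point of the ramp.

## 6. Discussion

The Laguerre identity of [1] is the zero-source case of (2.3). The general formula can be applied to a random source, and this is how it reaches non-Gaussian matrices.

Under our assumptions, the two subdominant effects of the GUE form factor behave differently. The cross-over depends only on the height and the shape of the maximum of $\rho$. The oscillation retains the fourth cumulant of the entries. When $\kappa\neq0$ it also depends on the eigenvectors of the source, through the $M_{aa}$. This is a rigorous instance, in a mean-field model, of system-dependent oscillations of the kind discussed by Andreev and Altshuler [2].

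We have treated only the complex Hermitian class, since Theorem 1 rests on the Itzykson–Zuber formula. Theorems 2 and 3 do not cover $t\ll N$ or $t\gg N$. They also leave out the neighbourhoods of other critical values of $\rho$, and the range $\ell N^c\ll t_H-t\ll N$ between the two regimes.

## Appendix A: Reduction to a matrix with a Gaussian component

Adding a Gaussian component goes back to Johansson [12], and its removal by moment matching to Tao and Vu [17] and Erdős, Yau and Yin [18]. High precision has been reached by a reverse heat flow for smooth laws [19], and by iterated comparisons at the spectral edge [20]. Erdős and Kolupaiev [21] match any number of moments when the support of the law is non-degenerate. For a finitely supported law this cannot be done with a positive measure, and we use a signed one.

*A resolvent bound.* Consider $H_0$ plus a Hermitian matrix with independent entries, not necessarily identically distributed, with the moments (3.1) and uniformly bounded higher moments. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues. Choose $e_j$ with $\rho(e_j)>0$ and $\lceil N\int_{-\infty}^{e_j}\rho\rceil=j$, and define $\eta_j$ by $\int_{e_j-\eta_j}^{e_j+\eta_j}\rho=1/N$.

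Under (3.3), Corollaries 2.10 and 2.11 of [11] state the following. For each $\nu>0$, with overwhelming probability, all components of the normalized eigenvectors are at most $N^{-1/2+\nu}$ in modulus, and $|\lambda_j-e_j|\le N^\nu\eta_j$ for all $j$.

We have $1/N\le\eta_j\le|e_{j\pm2}-e_j|$. Suppose that $|\lambda_j-E|\le1/N$, $e_j\ge E$ and $j\le N-2$. Then $e_j-E\le2N^\nu\eta_j$, and so

$$e_{j+2}-E\ge\max\big\{1/N,\ (1+N^{-\nu}/2)(e_j-E)\big\}.$$

The $e_j$ are increasing and bounded, so this occurs for at most $CN^\nu\log N$ indices. The case $e_j<E$ is symmetric. Hence every interval of length $1/N$ contains at most $CN^\nu\log N$ eigenvalues. The spectral decomposition now gives, for each $\nu>0$ and with overwhelming probability,

$$\max_{a,b}|G_{ab}(z)|\le N^\nu\qquad\text{for all }|\mathrm{Im}\,z|\ge1/N. \tag{A.1}$$

*Matching the moments.* Put $b=\sigma^{-3/2}-1=O(s)$. Let $\vartheta$ take the values $0,1,2$ with probabilities $3b/4$, $1-b$, $b/4$. Then

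$$\mathbb E\vartheta^2=1,\qquad \mathbb E\vartheta^3=\sigma^{-3/2},\qquad \mathbb E\vartheta^4=1+O(s).$$

We obtain $W'$ by multiplying each independent entry of $W$ by an independent copy of $\vartheta$. Let $W''=\sqrt\sigma\,W'+\sqrt s\,W_G$.

Let $P$ and $P''$ be the laws of a given entry of $W$ and of $W''$, on $\mathbb R^2$ or $\mathbb R$. Their moments agree up to order three. They differ by $O(sN^{-2})$ at order four, and by $O(N^{-j/2})$ at each order $j\ge5$. Put $h=s^{1/8}$. Since $N^{-1/2}\le sh$, the difference at each order $j\ge4$ is $O(sN^{-2}h^{j-4})$.

Let $\hat P$ and $\hat P''$ be the formal moment generating series. The coefficients of order $j$ of $1/\hat P''$ are $O(h^j)$. Those of $\hat P/\hat P''-1$ therefore vanish for $j\le3$, and are $O(sN^{-2}h^{j-4})$ for $j\ge4$.

Fix an integer $n$. By inverting a Vandermonde matrix, we find a signed measure $\varpi$ on the grid $h\{0,\dots,n\}^2$, or $h\{0,\dots,n\}$ for a diagonal entry, with $\hat\varpi=\hat P/\hat P''-1$ up to order $n$. It has mass zero, and its total variation is at most

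$$C_nsN^{-2}h^{-4}=C_ns^{1/2}N^{-2}.$$

Let $\mathbf 1$ denote the unit mass at the origin. Then $\tilde P=P''*(\mathbf 1+\varpi)$ has the same moments as $P$ up to order $n$.

Let $\Pi$ be the product of the measures $\mathbf 1+\varpi$ over the independent entries. It has mass one and total variation $1+O(s^{1/2})$. The matrices $V$ with more than $q$ non-zero independent entries carry a total variation $O(s^{q/2})$. For every $V$ on the grid, the expectations of $|\Phi|$ that occur below are $O(N^4)$. For large fixed $q$, these matrices may thus be dropped at a cost $O(N^{-D-2})$ each time.

*Replacing the entries.* We replace $P$ by $\tilde P$ one entry at a time, writing the entries already replaced as $W''_{ab}+V_{ab}$. Fix one step, and fix $V$ with at most $q$ non-zero independent entries. Take $\nu=\delta/16$, so that $hN^\nu=N^{-\delta/16}$. By the resolvent expansion, changing boundedly many entries by $O(h)$ preserves (A.1) up to a factor two.

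Consider the matrix with $V=0$ and with the current random entry set to zero. By the last remark, it satisfies (A.1) up to a factor two with overwhelming probability, and its norm is at most $C_0+4$. This event is independent of the current entry, and its complement contributes negligibly. On it, restoring $V$ and giving the current entry any value $O(h)$ leaves $\max|G_{ab}|\le4N^\nu$, and leaves the norm at most $L-1$.

Each $\Phi$ is a combination of products of at most two traces $\mathrm{Tr}\,H^je^{\pm itH}$, $j\le2$. We write each trace as a Cauchy integral of $\mathrm{Tr}\,G(z)$ over the rectangle with sides $\mathrm{Im}\,z=\pm1/N$ and $\mathrm{Re}\,z=\pm L$. There $e^{\pm itz}$ is bounded, because $t\le C_1N$. A derivative of order $j\geq1$ of $\mathrm{Tr}\,G$ in the current entry is a sum of products of one entry of $G^2$ and $j-1$ entries of $G$. The derivatives of order $j$ of $\Phi$ are thus $O(N^{4+j\nu})$.

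We expand $\Phi$ to order $n$ in the current entry. The Taylor polynomial has the same integral against $P$ and $\tilde P$. When the entry is $O(h)$, the remainder is $O\big(N^4(hN^\nu)^{n+1}\big)$, which is $O(N^{-D-2})$ for large $n$. The events $|W_{ab}|>h$ and $|W''_{ab}|>h$ contribute negligibly, since all moments are bounded.

Summing over the at most $N^2$ steps gives (3.5). Finally we discard the matrices with more than $q$ non-zero independent entries, and move their mass to $V=0$. ∎

## Appendix B: Averages of ratios of characteristic polynomials

We prove (5.7). The calculation is a version of the central limit theorem for linear statistics. It uses the cumulant expansion of [22] along the characteristics (3.10).

Let $\mu$ run over two or four labels, each with data $(\omega_\mu,m_\mu,M_\mu)$ and a sign $n_\mu$. To the factor $\Theta(x_j)$ we attach the values of $(\omega,m,M)$ at $E_j$ with sign $-1$, and their adjoints with sign $+1$. To $\overline{\Theta(x_l)}$ we attach the same data at $E_l$, with the opposite signs. For $0\le r\le\sigma$ put

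$$A_r=H_0+V+\sqrt r\,W',\qquad z_\mu=\omega_\mu-rm_\mu,\qquad G^\mu=(A_r-z_\mu)^{-1},$$

$$U_r=\prod_\mu\left[\frac{\det(A_r-z_\mu)}{\det(H_0-\omega_\mu)}\,e^{-Nrm_\mu^2/2}\right]^{n_\mu}.$$

Then $|U_r|=1$ and $\|G^\mu\|\le C/s$. Also $U_0=\prod_\mu\det(1+VM_\mu)^{n_\mu}=1+O(s^{1/8})$.

Let $\kappa_{ij}$ be the joint cumulants of $\sqrt N\,W'_{12}$ and its conjugate. Thus $\kappa_{11}=1$, $\kappa_{20}=\kappa_{02}=0$ and $\kappa_{22}=\kappa'$. Write $\partial_{ab}$ for the derivative with respect to $(A_r)_{ab}$. The cumulant expansion gives

$$\begin{aligned}\frac{d}{dr}\mathbb EU_r={}&N\sum_\mu n_\mu\mathbb E\Big(m_\mu\langle G^\mu\rangle-\frac{m_\mu^2}2\Big)U_r+\frac1{2N}\sum_{a,b}\mathbb E\,\partial_{ab}\partial_{ba}U_r\\&+\sum_{i+j=3,4}\frac{(i+j)\,r^{(i+j)/2-1}\kappa_{ij}}{2\,i!\,j!\,N^{(i+j)/2}}\sum_{a<b}\mathbb E\,\partial_{ab}^i\partial_{ba}^jU_r+O(N^{-1/2}s^{-5}).\end{aligned} \tag{B.1}$$

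The error contains the fifth derivatives in the off-diagonal entries and the third derivatives in the diagonal ones.

*Second order.* The first line of (B.1) is the mean of $U_r$ times

$$-\frac N2\sum_\mu n_\mu\big(\langle G^\mu\rangle-m_\mu\big)^2+\frac12\sum_{\mu,\nu}n_\mu n_\nu\langle G^\mu G^\nu\rangle .$$

By (3.7) and (3.10), the first term is $O(N^{-1+2\epsilon})$ with overwhelming probability. Put $q_{\mu\nu}=\langle M_\mu M_\nu\rangle$, so that $m_\mu-m_\nu=(\omega_\mu-\omega_\nu)q_{\mu\nu}$. For $\mu\ne\nu$ we have $z_\mu-z_\nu=(\omega_\mu-\omega_\nu)(1-rq_{\mu\nu})$, which is at least $cs$ in modulus (see (B.3) below). The resolvent identity, or Cauchy's formula when $\mu=\nu$, gives

$$\langle G^\mu G^\nu\rangle=\frac{q_{\mu\nu}}{1-rq_{\mu\nu}}+O(N^{-1+2\epsilon}).$$

*Third order.* Each term is $U_r$ times a product of three resolvent entries, in which $a$ and $b$ each occur three times. It has either one or three off-diagonal factors.

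Products with at least two off-diagonal factors are summed using $\sum_{a,b}|G^\mu_{ab}|^2\le CNs^{-2}$. The other sums have the form $\sum_{a<b}G^\mu_{aa}G^\lambda_{ab}G^\nu_{bb}$, possibly with $G^\lambda$ transposed. The triangular part of a matrix has norm at most $C\log N$ times the norm of the matrix [23], so these sums are $O(Ns^{-3}\log N)$. The third order thus contributes $O(N^{-1/2}s^{-3}\log N)$.

*Fourth order.* The number of off-diagonal factors is now even. Terms which contain some contribute $O(N^{-1}s^{-4})$. Terms without any occur only for $i=j=2$, and their sum is

$$2U_r\Big[\Big(\sum_\mu n_\mu G^\mu_{aa}G^\mu_{bb}\Big)^2-\sum_\mu n_\mu\big(G^\mu_{aa}G^\mu_{bb}\big)^2\Big].$$

By (3.7) and the trace norm bound on the effect of $V$, we have $N^{-1}\sum_a|G^\mu_{aa}-(M_\mu)_{aa}|=O(N^{-1/2+\epsilon})$. The fourth order therefore equals $\frac12r\kappa'\,\Xi\,\mathbb EU_r+O(N^{-1/2+4\epsilon})$, where

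$$\Xi=\sum_{\mu,\nu}n_\mu n_\nu d_{\mu\nu}^2-\sum_\mu n_\mu d_{\mu\mu}^2,\qquad d_{\mu\nu}=\frac1N\sum_a(M_\mu)_{aa}(M_\nu)_{aa}.$$

*Integration.* We have shown that

$$\frac d{dr}\mathbb EU_r=\frac{f'(r)}{f(r)}\,\mathbb EU_r+O(N^{-1/2+5\epsilon}),\qquad f(r)=e^{r^2\kappa'\Xi/4}\prod_{\mu,\nu}(1-rq_{\mu\nu})^{-n_\mu n_\nu/2}. \tag{B.2}$$

By (3.4), $|q_{\mu\nu}|\le1$, and $q_{\mu\nu}=1$ when the labels $\mu,\nu$ are adjoint to each other. For the other pairs, (3.2) gives

$$1-\langle M(E_j)^2\rangle=\frac1{\omega'(E_j)},\quad 1-\langle M(E_j)M(E_l)\rangle=\frac{E_j-E_l}{\omega_j-\omega_l},\quad 1-\langle M(E_j)M(E_l)^*\rangle=\frac{E_j-E_l}{\omega_j-\bar\omega_l}. \tag{B.3}$$

In particular $|\omega_j-\omega_l|\ge|E_j-E_l|/2$. The three quantities in (B.3) are bounded away from zero, and $|1-rq|\ge\max\{1-r,\ |1-q|/2\}$ for $|q|\le1$. Hence $|f(r)|$ is comparable with $1-r$ for two labels, and with $(1-r)^2$ for four. So $|f(\sigma)/f(r)|\le C$, and (B.2) integrates to

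$$\mathbb EU_\sigma=f(\sigma)U_0+O(N^{-1/2+5\epsilon})=f(\sigma)\big(1+O(s^{1/8})\big).$$

We evaluate $f(\sigma)$ with (B.3), up to factors $1+O(s)$.

* For two labels, the product in (B.2) is $s|\omega'(E_j)|$, and $\Xi/4=\frac i2\mathrm{Im}(d_{jj}^2)-\frac12\Gamma_{jj}$.
* For four labels, we obtain these factors for $j$, their conjugates for $l$, and the mixed factor $|\omega_j-\bar\omega_l|^2|\omega_j-\omega_l|^{-2}e^{\kappa\Gamma_{jl}}=Q_{jl}$.

It remains to compare $U_\sigma$ with $\Theta$. Write $m_j=m(E_j)$. Since $\omega_j-\sigma m_j=x_j+i\eta$, for two labels we have

$$\Theta(x_j)=U_\sigma\,e^{-itx_j}\,\frac{\det(H_0-\bar\omega_j)}{\det(H_0-\omega_j)}\,e^{N\sigma(\bar m_j^2-m_j^2)/2}.$$

Because $\mathrm{Im}\,m_j=\tau/2$, we have $-itx_j=-itE_j+Ns(\bar m_j^2-m_j^2)/2$. We also use the identity

$$\langle\log(\omega(z)-H_0)\rangle+\tfrac12m(z)^2=\int\log(z-E)\,\rho(E)\,dE .$$

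It holds because both sides have derivative $-m(z)$ and their difference vanishes at infinity. At $z=E_j+i0$ its imaginary part is $\pi\int_{E_j}^\infty\rho$. Therefore

$$\Theta(x_j)=U_\sigma\exp\Big(2\pi iN\int_{-\infty}^{E_j}\rho-itE_j\Big).$$

For four labels we multiply this relation by its conjugate at $E_l$. This proves (5.7). ∎
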